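# Learning performance of screened ℓ¹ regularization: near-optimal online regret for every design in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential least squares prediction against an $\ell^1$-ball of combinations of $N$ features, for arbitrary inputs and bounded outputs. Given the radius and the output bound $M$, we construct a polynomial-time forecaster that is nearly optimal on every input sequence. Its regret is at most one logarithmic factor times $M^2+\mathcal V$, where $\mathcal V$ is the minimax regret when those inputs are known in advance and computation is unlimited. The scheme combines an entropic penalty with the log-determinant of a ridge problem, and a screening step that ignores the outputs makes this combination convex. We also treat the infinite square-summable dictionaries of elastic-net learning, assuming that the large features at a point can be listed. There the regret over $m$ rounds is $O(m^{1/3}\log m)$, and $O(m^{p/(2+p)}\log m)$ under an empirical capacity condition with exponent $p$. The elastic net itself, refitted in each round with fixed penalty weights, can have regret of order $\sqrt m$.

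*Keywords:* Learning theory; Online regression; Elastic-net regularization; Kolmogorov width; Screening

## 1. Introduction and main results

The LASSO [1] and the elastic net [2] are the standard ways to fit a combination of many correlated features. De Mol, De Vito and Rosasco [3] analyzed the elastic net for infinite dictionaries with a pointwise square-summability condition. Zhao and Feng [4] added an assumption on $\ell^2$-empirical covering numbers and obtained rates faster than $m^{-1/2}$ from $m$ independent observations. The question behind this work is how far a tractable scheme can exploit the geometry of the dictionary. For a fixed design with Gaussian noise, Zhang [5] answered it on $\ell^1$-balls: a polynomial-time estimator is minimax up to a logarithm for every design.

We answer it when the design is revealed one point at a time and the data obey no probabilistic model. Our starting point is a rule from [3] and [4, Theorem 3]: by comparing empirical norms with a threshold, one can tell from the inputs alone which features may enter the elastic-net solution. We apply such a threshold to the *residual* of each feature after ridge regression on the features already selected.

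Let $\varphi_1,\dots,\varphi_N$ be real functions on a set $X$. Put $f_\beta=\sum_j\beta_j\varphi_j$ and $\mathcal B_R=\{f_\beta:\|\beta\|_1\le R\}$. In round $t$ a forecaster sees $x_t\in X$, predicts $\hat y_t$, and then sees $y_t\in[-M,M]$. The numbers $R,M>0$ are known. The *regret* is

$$\mathcal R_m=\sum_{t=1}^m(\hat y_t-y_t)^2-\inf_{f\in\mathcal B_R}\sum_{t=1}^m(f(x_t)-y_t)^2 .$$

We write $|\cdot|$ for the Euclidean norm, and $\Phi$ for the $m\times N$ design matrix with columns $\Phi_j=(\varphi_j(x_t))_{t\le m}$.

**Definition 1.** For an integer $k\ge0$, the *Kolmogorov width* of the design is

$$d_k(\Phi)=\min_{\dim E\le k}\ \max_j\ \operatorname{dist}(\Phi_j,E),$$

where $E$ runs over linear subspaces of $\mathbb R^m$.

To define the scheme, set

$$u_t=\frac RM\big(\varphi_1(x_t),\dots,\varphi_N(x_t),-\varphi_1(x_t),\dots,-\varphi_N(x_t)\big)\in\mathbb R^{2N}.$$

As $w$ runs over the probability simplex $\Delta\subset\mathbb R^{2N}$, the sequence $(M\langle w,u_t\rangle)_t$ runs over $(f(x_t))_t$ with $f\in\mathcal B_R$. Let $U_t$ be the matrix with rows $u_1,\dots,u_t$, and let $U_{t,j}\in\mathbb R^t$ be its columns. For $S\subset\{1,\dots,2N\}$, $\lambda\ge1$ and $w\ge0$, put

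$$A_t(w;S,\lambda)=I_t+\frac1{\lambda^2}\sum_{j\in S}U_{t,j}U_{t,j}^\top+\frac2\lambda\sum_{j=1}^{2N}w_jU_{t,j}U_{t,j}^\top .$$

The ridge residual of column $j$ is

$$r_{t,j}(S,\lambda)=U_{t,j}^\top A_t(0;S,\lambda)^{-1}U_{t,j}=\min_{c\in\mathbb R^S}\Big\{\Big|U_{t,j}-\sum_{i\in S}c_iU_{t,i}\Big|^2+\lambda^2|c|^2\Big\}.\tag{1.1}$$

Finally, let

$$H(w)=\sum_jw_j\log(2Nw_j),\qquad L_t=\log\Big(4N\big(1+\max_j|U_{t,j}|^2\big)\Big).$$

Note that $0\le H\le\log(2N)$ on $\Delta$.

**Definition 2.** The *screened forecaster* starts with $S=\emptyset$ and $\lambda=1$. On receiving $x_t$ it does the following.

1. While some $j$ has $r_{t,j}(S,\lambda)>\lambda^2$, add the least such $j$ to $S$.
2. If $\log\det A_t(0;S,\lambda)>\lambda L_t$, double $\lambda$, reset $S$ to $\emptyset$, and return to step 1.
3. Call the resulting values $S_t,\lambda_t$, and form the penalty
$$\mathcal P_t(w)=4\lambda_tH(w)+V_t(w),\qquad V_t(w)=\log\det A_t(w;S_t,\lambda_t).$$
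4. Predict $\hat y_t=M\langle w_t,u_t\rangle$, where $w_t$ minimizes over $\Delta$ the function
$$G_t(w)=\sum_{s<t}\big(\langle w,u_s\rangle-y_s/M\big)^2+\langle w,u_t\rangle^2+\mathcal P_t(w).\tag{1.2}$$

The function $V_t$ is concave. We will see that step 1 nevertheless makes (1.2) a convex problem.

**Theorem 1.** *For every finite dictionary, every $m$, and every sequence with $|y_t|\le M$, the screened forecaster satisfies*

$$\mathcal R_m\le40L_m\min_{k\ge0}\max\big\{M^2(k+1),\ MR\,d_k(\Phi)\big\}.\tag{1.3}$$

*For rational data, at an additional regret of at most $7M^2$, round $t$ can be carried out in time polynomial in $N$, $t$ and the bit length of the data.*

If $|\varphi_j|\le1$, then $L_m\le\log(4N(1+mR^2/M^2))$.

We compare (1.3) with two benchmarks attached to the inputs $\mathbf x=(x_1,\dots,x_m)$ that actually occur.

- $\mathcal V(\mathbf x)$ is the minimax regret over outputs in $[-M,M]^m$, for a forecaster that is given $\mathbf x$ in advance. It may randomize and has unlimited computing power.
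- $\mathfrak M(\mathbf x)=\inf_{\hat\theta}\sup_{\|\beta\|_1\le R}\mathbb E|\hat\theta-\Phi\beta|^2$ is the fixed-design minimax risk, where $\hat\theta$ sees the whole vector $\Phi\beta+Mg$ and $g$ is standard Gaussian.

**Theorem 2.** *There is an absolute constant $C$ such that, in the setting of Theorem 1,*

$$\mathcal R_m\le CL_m\big(M^2+\min\{\mathcal V(\mathbf x),\mathfrak M(\mathbf x)\}\big).$$

Thus an unknown design, adversarial outputs and a polynomial time limit together cost one logarithmic factor. Section 5.2 shows that a logarithmic loss is unavoidable.

To obtain rates, let $\mathcal N_2(\mathcal F,\epsilon)$ be the $\ell^2$-empirical covering number of a class $\mathcal F$. This is the supremum, over all $n$ and $x_1,\dots,x_n$, of the number of balls of radius $\epsilon\sqrt n$ needed to cover $\{(f(x_i))_{i\le n}:f\in\mathcal F\}$.

**Assumption 1.** For some $0<p<2$ and $c_p>0$, we have $\log\mathcal N_2(\mathcal B_1,\epsilon)\le c_p\epsilon^{-p}$ for all $\epsilon>0$.

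**Assumption 2.** $\sum_j\varphi_j(x)^2\le1$ for all $x\in X$.

These are the capacity and dictionary conditions of [4]. There Assumption 1 is imposed on $\{f_\beta:\|\beta\|_1\le1,\ \|\beta\|_2\le\zeta^{-1/2}\}$. That class lies between $\min\{1,\zeta^{-1/2}\}\mathcal B_1$ and $\mathcal B_1$, so for fixed $\zeta$ the two versions are equivalent.

**Corollary 1.** *Let $|\varphi_j|\le1$, $|y_t|\le M$ and $m\ge2$. The screened forecaster has $\mathcal R_m\le Cm^{\alpha}\log(Nm)$, where*

1. *$\alpha=p/(2+p)$ under Assumption 1;*
2. *$\alpha=1/3$ under Assumption 2;*
3. *$\alpha=v/(2v+1)$ if the dictionary is a $\{0,1\}$-valued class of VC dimension $v\ge1$.*

*The constant depends only on $M,R$ and on $p,c_p$ or $v$. The forecaster is not told which case holds.*

**Remark 1.** The general polynomial-time bounds known to us correspond to the two ends of the minimum in (1.3). Exponentiated gradient methods and their adaptive versions [6–8] give the term $k=0$, with a better logarithm. The Vovk–Azoury–Warmuth forecaster [9,10] gives the term $k=\operatorname{rank}\Phi$, or a ridge log-determinant. Under Assumption 2 these bounds can all be of order $\sqrt m$. Faster efficient rates are known for special structures, such as total variation [11], or under additional curvature conditions [12]. Rakhlin and Sridharan [13] describe optimal rates through sequential entropy, and Gerchinovitz [14] competes with all sparse combinations. Neither method is known to run in polynomial time for a general dictionary.

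The contributions are as follows.

- We give what is, to our knowledge, the first polynomial-time forecaster for $\ell^1$-balls whose regret is optimal on each input sequence, up to a logarithmic factor and the additive term in Theorem 2.
- We extend it to infinite dictionaries satisfying Assumption 2, given a routine that lists large features. The rates of [4] for targets in $\ell^1$ then hold in expectation, for the sequential prediction error, without independence or mixing.
- We show that no fixed choice of penalty weights lets the sequentially refitted elastic net attain these regret bounds.

Section 2 decomposes the regret and estimates its parts. Section 3 relates widths to lower bounds and to capacity. Section 4 treats infinite dictionaries. Section 5 proves the main results and discusses the logarithmic factor and the ridge parameter.

## 2. Regret analysis and estimation

Dividing outputs and predictions by $M$, we assume in this section that $M=1$. Put $\bar d_k=(R/M)\,d_k(\Phi)$, which is the width of $U_m$. We set $\lambda_0=1$, $S_0=\emptyset$, $V_0=0$ and $\mathcal P_0=4H$. An empty determinant equals $1$.

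Write $\ell_t(w)=(\langle w,u_t\rangle-y_t)^2$, and define the *stability error*

$$\sigma_t=\max_{w\in\Delta}\big\{2y_t\langle w-w_t,u_t\rangle-\big(G_t(w)-G_t(w_t)\big)\big\}.$$

**Proposition 1.** *For every $w\in\Delta$,*

$$\sum_{t=1}^m\big(\ell_t(w_t)-\ell_t(w)\big)\le\mathcal P_m(w)+\sum_{t=1}^m\big\{\sigma_t-\mathcal P_t(w_t)+\mathcal P_{t-1}(w_t)\big\}.$$

**Proof.** Let $\Psi_t=\min_\Delta(\sum_{s\le t}\ell_s+\mathcal P_t)$, so that $\Psi_0=0$. The function being minimized is $G_t(w)-2y_t\langle w,u_t\rangle+y_t^2$. Hence

$$\begin{aligned}\Psi_t&=G_t(w_t)-2y_t\langle w_t,u_t\rangle+y_t^2-\sigma_t\\&=\sum_{s<t}\ell_s(w_t)+\mathcal P_t(w_t)+\ell_t(w_t)-\sigma_t\\&\ge\Psi_{t-1}+\mathcal P_t(w_t)-\mathcal P_{t-1}(w_t)+\ell_t(w_t)-\sigma_t .\end{aligned}$$

Sum over $t$ and use $\Psi_m\le\sum_t\ell_t(w)+\mathcal P_m(w)$. □

The plan is to pay for $\sigma_t$ with the growth of the penalty. A log-determinant is used for this purpose in the portfolio algorithm of Jézéquel, Ostrovskii and Gaillard [15], where it is a convex volumetric barrier. Ours is concave, and that is the difficulty the screening step resolves.

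### 2.1. Bounding the regularization parameter

Taking $c$ to be a coordinate vector in (1.1) shows that $r_{t,j}\le\lambda^2$ for $j\in S$. So step 1 only adds new indices, and it stops after at most $2N$ additions.

We also use the following fact. The leading $(t-1)\times(t-1)$ block of $A=A_t(w;S,\lambda)$ is $A_{t-1}(w;S,\lambda)$. By Cramer's rule and $A\succeq I$,

$$\frac{\det A_{t-1}(w;S,\lambda)}{\det A_t(w;S,\lambda)}=(A^{-1})_{tt}\le1.\tag{2.1}$$

**Proposition 2.** *The loop in steps 1 and 2 terminates in every round, and*

$$\lambda_m\le4\min_{k\ge0}\max\{k+1,\bar d_k\}.\tag{2.2}$$

*Moreover, for all $t\geq 1$ and $w\in\Delta$,*

$$0\le V_t(w)\le\lambda_t(L_t+2).\tag{2.3}$$

**Proof.** Consider a visit to step 2 in a round $t\le m$, and let $D=\log\det A_t(0;S,\lambda)$. The set $S$ has been built from $\emptyset$ with the current value of $\lambda$. Each addition multiplied the determinant by $1+r/\lambda^2>2$, where $r$ was the residual of the added column. By (2.1), the arrival of a new row never decreased it. Therefore

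$$|S|\log2\le D.\tag{2.4}$$

Fix $k$ and suppose that $\lambda\ge2\max\{k,\bar d_k\}$. Projecting an optimal subspace for $U_m$ onto the first $t$ coordinates gives $E\subset\mathbb R^t$ with $\dim E\le k$ and $\operatorname{dist}(U_{t,j},E)\le\lambda/2$ for all $j$.

By Fischer's inequality, $\det A_t(0;S,\lambda)$ is at most the product of the determinants of its compressions to $E$ and to $E^\perp$. The first compression has eigenvalues at most $1+2N\max_j|U_{t,j}|^2\le e^{L_t}$. For the second, we use $\log\det B\le\operatorname{tr}(B-I)$. With (2.4), this gives

$$D\le kL_t+\frac1{\lambda^2}\sum_{j\in S}\operatorname{dist}(U_{t,j},E)^2\le kL_t+\frac{|S|}4\le kL_t+\frac D2 .$$

Thus $D\le2kL_t\le\lambda L_t$, and $\lambda$ is not doubled. This proves termination and (2.2).

For (2.3), the lower bound follows from $A_t\succeq I$. By concavity of $\log\det$ and the stopping rules of steps 1 and 2,

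$$V_t(w)\le V_t(0)+\frac2{\lambda_t}\sum_jw_j\,r_{t,j}(S_t,\lambda_t)\le\lambda_tL_t+2\lambda_t.\qquad\square$$

### 2.2. Convexity of the screened penalty

In the next two propositions we fix $t$ and write $\lambda=\lambda_t$, $U=U_t$, $U_j=U_{t,j}$ and $A(w)=A_t(w;S_t,\lambda_t)$. Since $A(w)\succeq A(0)$, step 1 guarantees that

$$U_j^\top A(w)^{-1}U_j\le\lambda^2\qquad\text{for all }j\text{ and all }w\ge0.\tag{2.5}$$

Let $\mathrm{KL}(w\|w')=\sum_jw_j\log(w_j/w_j')$.

**Proposition 3.** *The function $2\lambda H+V_t$ is convex on $\Delta$. Consequently $G_t$ is strictly convex, its minimizer $w_t$ has positive coordinates, and for all $w\in\Delta$,*

$$G_t(w)-G_t(w_t)\ge|U(w-w_t)|^2+2\lambda\,\mathrm{KL}(w\|w_t).\tag{2.6}$$

**Proof.** Let $w$ have positive coordinates. Put $A=A(w)$, $K=U^\top A^{-1}U$ and $\kappa=2/\lambda$. Differentiation gives $\partial_j\partial_lV_t(w)=-\kappa^2K_{jl}^2$. Since $\kappa\sum_lw_lU_lU_l^\top\preceq A$, (2.5) yields

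$$\kappa\sum_lw_lK_{jl}^2=U_j^\top A^{-1}\Big(\kappa\sum_lw_lU_lU_l^\top\Big)A^{-1}U_j\le K_{jj}\le\lambda^2 .$$

For $h\in\mathbb R^{2N}$ we have $2h_jh_l\le h_j^2w_l/w_j+h_l^2w_j/w_l$. As $K$ is symmetric,

$$\kappa^2\sum_{j,l}K_{jl}^2h_jh_l\le\kappa^2\sum_j\frac{h_j^2}{w_j}\sum_lw_lK_{jl}^2\le2\lambda\sum_j\frac{h_j^2}{w_j}.$$

The right side is the Hessian form of $2\lambda H$. So $2\lambda H+V_t$ is convex on the open orthant, and by continuity on $\Delta$.

Now $G_t$ is the sum of a quadratic with Hessian $2U^\top U$, the function $2\lambda H$, and the convex function just considered. At a boundary point of $\Delta$, the derivative of $H$ toward the barycenter is $-\infty$, while the quadratic and $V_t$ are smooth. So $w_t$ lies in the relative interior, and $\langle\nabla G_t(w_t),w-w_t\rangle=0$. The Bregman divergences of the three summands are $|U(w-w_t)|^2$, $2\lambda\,\mathrm{KL}(w\|w_t)$ and a nonnegative number. This gives (2.6). □

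### 2.3. Estimates for the stability error

**Proposition 4.** *In every round,*

$$\sigma_t\le V_t(w_t)-\log\det A_{t-1}(w_t;S_t,\lambda_t).$$

**Proof.** Let $A=A(w_t)$, let $e$ be the last coordinate vector of $\mathbb R^t$, and put $q=A^{-1}e$ and $b=U^\top q$. Then

$$u_t=U^\top e=U^\top(e-q)+b .$$

The Cauchy–Schwarz inequality for the form $A^{-1}$, together with (2.1) and (2.5), gives

$$b_j^2\le(U_j^\top A^{-1}U_j)(e^\top A^{-1}e)\le\lambda^2 .$$

Fix $w\in\Delta$ and put $h=w-w_t$. Since $|y_t|\le1$,

$$2y_t\langle Uh,e-q\rangle\le|Uh|^2+|e-q|^2.\tag{2.7}$$

Next let $z=y_tb/\lambda$, so that $|z_j|\le1$. The Gibbs variational inequality and the bound $\exp(s)\le1+s+s^2$ for $|s|\le1$ give

$$\langle w,z\rangle\le\mathrm{KL}(w\|w_t)+\log\sum_jw_{t,j}\exp(z_j)\le\mathrm{KL}(w\|w_t)+\langle w_t,z\rangle+\sum_jw_{t,j}z_j^2 .$$

Multiplying by $2\lambda$ and using the definition of $A$, we obtain

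$$2y_t\langle h,b\rangle\le2\lambda\,\mathrm{KL}(w\|w_t)+\frac2\lambda\sum_jw_{t,j}\langle U_j,q\rangle^2\le2\lambda\,\mathrm{KL}(w\|w_t)+q^\top(A-I)q.\tag{2.8}$$

Add (2.7) and (2.8), subtract (2.6), and maximize over $w$. Since $Aq=e$,

$$\sigma_t\le|e-q|^2+q^\top(A-I)q=1-\langle e,q\rangle=1-(A^{-1})_{tt}\le-\log(A^{-1})_{tt}.$$

The claim follows from (2.1). □

## 3. Lower estimates via Kolmogorov widths

A large width forces the class to contain a large Euclidean ball. This is the idea of Zhang's lower bound [5, Theorem 11], which uses restricted invertibility. We give a short proof by maximal volume.

**Lemma 1.** *Suppose that $d_k=d_k(\Phi)>0$. Then $\{\Phi\beta:\|\beta\|_1\le1\}$ contains a centered Euclidean ball of dimension $\nu=\lceil(k+1)/2\rceil$ and radius $d_k/\sqrt{2(k+1)}$.*

**Proof.** The rank of $\Phi$ exceeds $k$. Choose a set $T$ of $k+1$ columns whose Gram matrix $Q$ has maximal determinant. For $j\in T$, let $\delta_j$ be the distance from $\Phi_j$ to the span of the other $k$ columns in $T$.

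By maximality, no column of $\Phi$ is farther from this span than $\Phi_j$. So $\delta_j\ge d_k$. As $(Q^{-1})_{jj}=\delta_j^{-2}$, we get $\operatorname{tr}Q^{-1}\le(k+1)/d_k^2$. Hence at least $\nu$ eigenvalues of $Q$ are at least $d_k^2/2$. Finally, the unit $\ell^1$-ball of $\mathbb R^T$ contains the Euclidean ball of radius $(k+1)^{-1/2}$. □

**Proposition 5.** *If $R\,d_k(\Phi)>M(k+1)$, then*

$$\mathcal V(\mathbf x)\ge\frac{M^2(k+1)}{48},\qquad\mathfrak M(\mathbf x)\ge c\,M^2(k+1),$$

*where $c>0$ is an absolute constant.*

**Proof.** We may take $M=1$. By Lemma 1, the set $\{\Phi\beta:\|\beta\|_1\le R\}$ contains a centered ball of dimension $\nu$ and radius $\sqrt{\nu/2}$. Let $P$ be the orthogonal projection onto its span.

Let the outputs be independent random signs. Every forecaster has expected total loss at least $m$, while a vector $\theta$ has loss $m-2\langle y,\theta\rangle+|\theta|^2$. The variable $Z=|Py|^2$ has mean $\nu$ and variance $2\sum_{s\ne t}P_{st}^2\le2\nu$. By the Paley–Zygmund inequality, $Z\ge\nu/2$ with probability at least $1/12$.

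On this event, $\theta=\sqrt{\nu/2}\,Py/|Py|$ has loss at most $m-\nu/2$. Otherwise we use $\theta=0$. So the expected regret is at least $\nu/24\geq (k+1)/48$.

For the second bound, the ball contains the cube $\{\pm2^{-1/2}\}^\nu$ in an orthonormal basis. Under the uniform prior on the cube, the Gaussian problem splits into $\nu$ independent copies of a one-dimensional problem with positive Bayes risk. □

**Lemma 2.** *In the three cases of Corollary 1, $d_k(\Phi)\le C\sqrt m\,(k+1)^{-\gamma}$ for all $k$, with $\gamma=1/p-1/2$, $\gamma=1/2$ and $\gamma=1/(2v)$ respectively. Here $C$ depends only on $p,c_p$ or $v$.*

**Proof.** In the first case we may assume $d_k>0$. Covering the ball of Lemma 1 by balls of half its radius takes at least $2^\nu$ of them. Assumption 1 therefore gives

$$\frac{k+1}2\log2\le c_p\Big(\frac{2\sqrt{2m(k+1)}}{d_k}\Big)^p,$$

which is the claim.

In the second case $\sum_j|\Phi_j|^2\le m$. Take $E$ to be the span of the $k$ longest columns.

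In the third case we use Haussler's theorem [16]. For $0<\epsilon\le1$, a set of columns with mutual distances at least $\epsilon\sqrt m$ has at most $e(v+1)(2e/\epsilon^2)^v$ elements. When $k\ge e(v+1)(2e)^v$, choose $\epsilon$ so that this number equals $k$, and let $E$ be the span of a maximal such set. For smaller $k$, use $d_k\le\sqrt m$. □

## 4. Learning with infinite features

Now let the dictionary be $\{\varphi_j\}_{j\ge1}$, and let $\mathcal B_R$ be defined with $\beta\in\ell^1$. Some form of access to an infinite dictionary is needed. We assume a *listing routine* which, given $x$, returns the indices $j$ with $|\varphi_j(x)|>1/m$ and the corresponding values. Under Assumption 2 there are fewer than $m^2$ of them.

**Theorem 3.** *Let Assumption 2 hold, and let $R$, $M$ and the horizon $m\ge2$ be known. There is a forecaster that calls the listing routine once per round, otherwise runs in time polynomial in $m$ and the bit length of the data, and satisfies*

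$$\mathcal R_m\le Cm^{1/3}\log m$$

*on every sequence with $|y_t|\le M$. If Assumption 1 also holds, the same forecaster satisfies*

$$\mathcal R_m\le Cm^{p/(2+p)}\log m .$$

*The constants depend only on $M,R$, and in the second bound on $p,c_p$.*

**Proof.** Let $\tilde\varphi_j=\varphi_j\mathbf 1\{|\varphi_j|>1/m\}$. Run the forecaster of Theorem 1 with $N=m^3$ columns, all initially unassigned and equal to zero. When $\tilde\varphi_j(x_t)\ne0$ for the first time, assign the next free column to $\tilde\varphi_j$. The earlier entries of this column are zero, which are also the earlier values of $\tilde\varphi_j$. The columns never run out.

Let $J$ be the set of assigned indices at the end. The final design $\tilde\Phi$ consists of the truncated features with $j\in J$ and of zero columns. Theorem 1 holds for every matrix revealed row by row, so it applies to $\tilde\Phi$.

Let $\Phi_J$ be the design of the untruncated features with $j\in J$. Each column changes by at most $m^{-1/2}$ in norm, so $d_k(\tilde\Phi)\le d_k(\Phi_J)+1$.

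For $\|\beta\|_1\le R$, the numbers $f_\beta(x_t)$ and $\sum_{j\in J}\beta_j\tilde\varphi_j(x_t)$ lie in $[-R,R]$ and differ by at most $R/m$. Their total losses thus differ by at most $2R(M+R)$. It follows that

$$\mathcal R_m\le C\log m\cdot\min_{k\ge0}\max\{k+1,\ d_k(\Phi_J)+1\}.$$

The finite dictionary indexed by $J$ inherits both assumptions. Apply Lemma 2 to it and take $k+1=\lceil m^{1/(2+2\gamma)}\rceil$. □

**Corollary 2.** *In the setting of Theorem 3, let Assumptions 1 and 2 hold, with measurable features. Let $(x_t,y_t)$ be any random sequence with $|y_t|\le M$ and*

$$\mathbb E[y_t\mid x_1,y_1,\dots,x_{t-1},y_{t-1},x_t]=f_\rho(x_t)$$

*for some $f_\rho\in\mathcal B_R$. Then*

$$\frac1m\,\mathbb E\sum_{t=1}^m\big(\hat y_t-f_\rho(x_t)\big)^2\le Cm^{-2/(2+p)}\log m .$$

**Proof.** The assumption on conditional means gives

$$\mathbb E\big[(\hat y_t-y_t)^2-(f_\rho(x_t)-y_t)^2\big]=\mathbb E\big(\hat y_t-f_\rho(x_t)\big)^2 .$$

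Sum over $t$ and apply Theorem 3. □

For independent, identically distributed data, Jensen's inequality gives the same bound for the expected squared $L^2_{\rho_X}$ error of the average of the $m$ prediction rules.

## 5. Proofs of main results and discussion

### 5.1. Proofs of main results

**Proof of Theorem 1.** Take $M=1$ as in Section 2. We have $H\ge0$ and $\lambda_t\ge\lambda_{t-1}$, so Proposition 4 gives

$$\sigma_t-\mathcal P_t(w_t)+\mathcal P_{t-1}(w_t)\le V_{t-1}(w_t)-\log\det A_{t-1}(w_t;S_t,\lambda_t).\tag{5.1}$$

If $\lambda_t=\lambda_{t-1}$, then $S_t\supset S_{t-1}$. Thus $A_{t-1}(w_t;S_t,\lambda_t)\succeq A_{t-1}(w_t;S_{t-1},\lambda_{t-1})$, and the right side of (5.1) is at most zero.

If $\lambda_t>\lambda_{t-1}$, the right side is at most $\lambda_{t-1}(L_m+2)$, by (2.3) and the monotonicity of $L_t$. The values $\lambda_{t-1}$ in these rounds are distinct powers of two below $\lambda_m$, so their sum is at most $\lambda_m$.

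By (2.3) again, $\mathcal P_m(w)\le4\lambda_m\log(2N)+\lambda_m(L_m+2)$. Since $L_m\ge\max\{1,\log(2N)\}$, Proposition 1 yields

$$\mathcal R_m\le\lambda_m\big(4\log(2N)+2L_m+4\big)\le10\lambda_mL_m .$$

Combining this with (2.2) and restoring $M$ proves (1.3).

It remains to bound the running time. Applying (2.2) at time $t$ with $k=t$ gives $\lambda_t\le4(t+1)$. So steps 1 and 2 need $O(N\log(t+1))$ residual computations for each column. Each is rational linear algebra. The test in step 2 compares a rational determinant with $(e^{L_t})^\lambda$, a rational number of polynomial length.

By Proposition 3, step 4 minimizes a convex function over a simplex. The function has an explicit gradient, and its range is polynomially bounded in $N$, $t$ and $\max_j|U_{t,j}|$. The ellipsoid method [17] therefore finds in polynomial time a point $\tilde w_t\in\Delta$ with $G_t(\tilde w_t)\le G_t(w_t)+t^{-4}$.

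By (2.6), $|\langle\tilde w_t-w_t,u_t\rangle|\le t^{-2}$. Predict $\langle\tilde w_t,u_t\rangle$ clipped to $[-1,1]$. Clipping never increases the loss, and the clipped loss is $4$-Lipschitz. So the total loss grows by at most $4\sum_tt^{-2}<7$. Later rounds do not use $w_t$, so these errors do not propagate. □

**Proof of Theorem 2.** Let $k$ be the least nonnegative integer with $R\,d_k(\Phi)\le M(k+1)$. It exists because $d_m(\Phi)=0$. By (1.3), $\mathcal R_m\le40L_mM^2(k+1)$. If $k\ge1$, Proposition 5 applies to $k-1$ and gives $M^2k\le C\min\{\mathcal V(\mathbf x),\mathfrak M(\mathbf x)\}$. □

**Proof of Corollary 1.** Insert Lemma 2 in (1.3) with $k+1=\lceil m^{1/(2+2\gamma)}\rceil$. In each case $1/(2+2\gamma)=\alpha$. □

### 5.2. The logarithmic factor and the effect of the ridge parameter

Throughout the following examples, $M=R=1$.

*The factor $\log m$ is needed against $\mathfrak M$.* Take the single feature $\varphi\equiv1$, for which $\mathfrak M(\mathbf x)\le1$. Draw $\theta$ uniformly from $[-1,1]$, and let the outputs be independent signs with mean $\theta$. The Bayes risk for $\theta$ after $t-1$ outputs is $2/(3(t+1))$. So every forecaster has expected regret at least $\frac23\log\frac{m+2}2$, a classical phenomenon [9].

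*Growth in $N$ is needed against $\mathcal V$.* Let $N=2^m$ and $X=\{1,\dots,N-1\}$. Let $\varphi_j(x)=1$ for $x<j$ and $\varphi_j(x)=-1$ otherwise. Choose the inputs by binary search with independent random signs as outputs. Some $\varphi_j$ fits all the outputs, so every forecaster has expected regret at least $m$.

On the other hand, any fixed $\mathbf x$ gives at most $m+1$ distinct columns, and $d_k=O(\sqrt{m/k})$. Theorem 1, applied to the distinct columns, shows that $\mathcal V(\mathbf x)=O(m^{1/3}\log m)$. Thus no forecaster can have a factor of smaller order than $(\log N)^{2/3}/\log\log N$ in Theorem 2.

*The exponent $1/3$ is sharp under Assumption 2.* Take $X=\mathbb N$ and $\varphi_j=\mathbf 1_{\{j\}}$. Visit each of $2k$ points at least $\lfloor m/2k\rfloor$ times. The columns are orthogonal, so $d_k^2\ge\frac12\lfloor m/2k\rfloor$. Proposition 5, with $k$ a small multiple of $m^{1/3}$, gives $\mathcal V(\mathbf x)\ge cm^{1/3}$ for large $m$.

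Zhao and Feng [4] ask what the ridge parameter $\zeta$ contributes to the rate. For the last dictionary, no value of it brings the regret of the refitted elastic net below order $\sqrt m$.

**Proposition 6.** *Let $\varphi_j=\mathbf 1_{\{j\}}$ on $\mathbb N$, $M=R=1$ and $m\ge100$. Let $a\ge0$ and $b>0$ depend on $m$ only, and predict $f_{\beta_t}(x_t)$, where*

$$\beta_t=\arg\min_\beta\Big\{\sum_{s<t}(f_\beta(x_s)-y_s)^2+a\|\beta\|_1+b\|\beta\|_2^2\Big\}.$$

*Then $\mathcal R_m\ge\sqrt m/16$ on some sequence.*

**Proof.** Suppose a point has been visited $n$ times, with outputs summing to $Y\ge0$. The prediction there is $(Y-a/2)_+/(n+b)$. Put $h=a+b$.

If $h\ge\sqrt m$, repeat the pair $(x,y)=(1,1)$. While $n\le h/4$, the prediction is $0$ if $a\ge h/2$, and is at most $1/3$ otherwise. So the loss is at least $1/4$ in at least $\sqrt m/4$ rounds, whereas $\varphi_1$ has loss zero.

If $h<\sqrt m$, let $q=\lceil h\rceil$ and work in blocks, each at a new point. A block begins with $\lceil a/2\rceil$ outputs in $[0,1]$ that sum to $a/2$. It continues with $q$ pairs of outputs $+1,-1$. Its length is at most $3q$.

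The prediction is zero except just before each output $-1$, where it equals $1/(n+b)\ge1/(4q)$. So each block costs at least $1/2$ more than the zero function does. Fill any leftover rounds with new points and zero outputs. Then

$$\mathcal R_m\ge\frac12\Big\lfloor\frac m{3\sqrt m+3}\Big\rfloor\ge\frac{\sqrt m}{16}.\qquad\square$$

In the screened forecaster the ridge structure enters differently. The term $V_t(w)$ is the log-determinant in the regret bound for ridge regression [9,10], with coordinate variances $2w_j/\lambda_t+\lambda_t^{-2}\mathbf 1\{j\in S_t\}$. The selected features keep their entropic penalty. Selection only increases $V_t$, and this is why enlarging $S$ costs nothing in (5.1).

The term $\langle w,u_t\rangle^2$ in (1.2) comes from [9,10], and the entropic penalty from [6]. Treating a design-dependent subspace or set of features separately is the idea of the batch methods in [5,18]. Residual tests like (1.1) are used to select data points in [19].

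We close with two remarks.

**Remark 2.** The radius need not be known exactly. The square loss on $[-M,M]$ is $1/(8M^2)$-exp-concave. So exponential weights over clipped copies of the forecaster, run with $n$ different radii, add at most $8M^2\log n$ to each regret bound [20, Chapter 3].

**Remark 3.** The forecaster stores the whole design and solves a convex program in every round, and its weights are not sparse. We do not know whether Theorem 2 can be attained with a cost per round that is nearly linear in $N$. For very large dictionaries, the best dependence on $N$ lies between $(\log N)^{2/3}/\log\log N$ and $\log N$, and we have not determined it.

## References

[1] R. Tibshirani, Regression shrinkage and selection via the lasso, J. R. Stat. Soc. Ser. B 58 (1996) 267–288.

[2] H. Zou, T. Hastie, Regularization and variable selection via the elastic net, J. R. Stat. Soc. Ser. B 67 (2005) 301–320.

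[3] C. De Mol, E. De Vito, L. Rosasco, Elastic-net regularization in learning theory, J. Complexity 25 (2009) 201–230.

[4] Y.-L. Zhao, Y.-L. Feng, Learning performance of elastic-net regularization, Math. Comput. Modelling 57 (2013) 1395–1407.

[5] L. Zhang, Nearly optimal minimax estimator for high-dimensional sparse linear regression, Ann. Statist. 41 (2013) 2149–2175.

[6] J. Kivinen, M.K. Warmuth, Exponentiated gradient versus gradient descent for linear predictors, Inform. and Comput. 132 (1997) 1–63.

[7] S. Gerchinovitz, J.Y. Yu, Adaptive and optimal online linear regression on $\ell^1$-balls, Theoret. Comput. Sci. 519 (2014) 4–28.

[8] D.J. Foster, A. Rakhlin, K. Sridharan, ZigZag: a new approach to adaptive online learning, in: Conference on Learning Theory, 2017.

[9] V. Vovk, Competitive on-line statistics, Int. Stat. Rev. 69 (2001) 213–248.

[10] K.S. Azoury, M.K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, Mach. Learn. 43 (2001) 211–246.

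[11] D. Baby, Y.-X. Wang, Optimal dynamic regret in exp-concave online learning, in: Conference on Learning Theory, 2021.

[12] P. Gaillard, O. Wintenberger, Efficient online algorithms for fast-rate regret bounds under sparsity, in: Advances in Neural Information Processing Systems, 2018.

[13] A. Rakhlin, K. Sridharan, Online nonparametric regression, in: Conference on Learning Theory, 2014; arXiv:1402.2594.

[14] S. Gerchinovitz, Sparsity regret bounds for individual sequences in online linear regression, J. Mach. Learn. Res. 14 (2013) 729–769.

[15] R. Jézéquel, D.M. Ostrovskii, P. Gaillard, Efficient and near-optimal online portfolio selection, arXiv:2209.13932, 2022.

[16] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995) 217–232.

[17] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

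[18] J. Kelner, F. Koehler, R. Meka, D. Rohatgi, Feature adaptation for sparse linear regression, in: Advances in Neural Information Processing Systems, 2023.

[19] Y. Engel, S. Mannor, R. Meir, The kernel recursive least-squares algorithm, IEEE Trans. Signal Process. 52 (2004) 2275–2285.

[20] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.
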